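# Forgetting of Initial Conditions by Proportional-Fair Sharing Algorithms: Sharp Worst-Case Orders and a Fairness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station shares a time varying channel among $N$ backlogged users. It weights the rate of user $i$ by $(d+\theta_i)^{-\alpha}$, where $\theta_i$ is the throughput, averaged with a small constant step $\epsilon$. The original Proportional Fair Scheduler (PFS) has $\alpha=1$, $d=0$. We ask how far apart two copies of such a scheduler can remain when they start from different throughputs and see the same channel. The channel is an arbitrary bounded sequence, except that if $d=0$ each user must always have a fixed positive rate available.

Under the Kamke condition, which covers a single transmitter, the lasting distance is $O(\epsilon)$ for every $\alpha$. For general rate sets it is $O(\epsilon^{1/2})$ when $\alpha\le 1+2d$, with one exception: for the original PFS it is $O(\epsilon^{1/3})$, and the transient decays like the reciprocal of time. For a small enough rate floor these orders are sharp. The last two are attained with three users and two antennas whose joint use has an arbitrarily small coding gain.

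If $\alpha>1+2d$ and $N$ is large, or if $\alpha>1$, $N\ge3$ and $d$ is small, the initial condition need not be forgotten at all. There is then a periodic channel with two stable regimes, which give a user different long run throughputs and which survive all small perturbations of the rates.

## 1 Introduction: The Algorithm and the Question

A base station transmits to $N$ users, each with an unlimited backlog. In slot $n$ the channel offers a finite set $R_n$ of rate vectors, and one of them, $v_n$, is used. With a single transmitter, $R_n=\{r_{i,n}e_i,\ i\le N\}$, where $e_i$ is the $i$th unit vector. With several antennas, a vector might serve several users. The discounted throughputs and the decisions are given by

$$\theta_{n+1}=(1-\epsilon)\theta_n+\epsilon v_{n+1},\tag{1.1}$$

$$v_{n+1}\in\arg\max_{v\in R_{n+1}}w(\theta_n)\cdot v,\qquad w_i(\theta)=(d+\theta_i)^{-\alpha}.\tag{1.2}$$

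The original PFS is the case $\alpha=1$, $d=0$. Kushner and Whiting [6] add a small $d>0$ to avoid degeneracy at zero throughput, and they also consider $0<\alpha<1$. Larger $\alpha$ gives more priority to poorly served users, as in the $\alpha$-fair criteria of [9].

Under averaging assumptions on the rates, it is shown in [6] that the throughputs follow a mean ODE with a globally attracting equilibrium. In particular, the initial condition is forgotten. The proof rests on the Kamke condition: raising the throughputs of other users cannot reduce the rate given to a user.

One reason for keeping $\epsilon$ constant is to follow a channel whose statistics change. Then there is no equilibrium, but one can still ask whether the channel determines the throughputs. *If two copies of (1.1)–(1.2) are run on the same arbitrary sequence $\{R_n\}$, how far apart can they remain?*

For fixed $N$, the worst-case order of $\limsup_n|\theta_n-\theta'_n|$ is as follows.

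| Rate sets | Rule | Order | Attained for |
|---|---|---|---|
| Kamke condition | any $\alpha>0$, $d\ge0$ | $\epsilon$ | $N\ge2$ |
| general | $\alpha\le1+2d$, $(\alpha,d)\ne(1,0)$ | $\epsilon^{1/2}$ | $N\ge3$ |
| general | $\alpha=1$, $d=0$ | $\epsilon^{1/3}$ | $N\ge3$ |
| general | $\alpha>1+2d$ | $1$ | large $N$, or $N\ge3$ and small $d$ |

The peak rate is normalized to one. A positive rate floor is assumed when $d=0$, and the lower bounds require the floor to be small enough.

Thus, for $d=0$, proportional fairness has the largest $\alpha$ for which forgetting is guaranteed. Adding any fixed $d>0$ to that rule changes its worst-case behavior. Moreover, for small $d$ the last three orders all occur in the two antenna model with space-time coding of [6, Section 5.2]. That model is written out in [6] for two users, where the Kamke condition always holds.

**Related work.** Asymptotic optimality of gradient rules for stationary channels, with simultaneous service of several users, is proved in [1, 13]. Neely [10] bounds the time that the constant step rule needs to adapt to a new channel law. Liao, Gao and Kroer [7] treat a decreasing step form of proportional fairness with nonstationary inputs, with errors that depend on the amount of nonstationarity. These results compare the algorithm with the solution of a fixed optimization problem. To our knowledge, the comparison of two paths on an unrestricted channel has not been made.

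The closest pathwise results concern subgradient systems. Bassily et al. [3] show that two runs of the subgradient method can separate by order $\epsilon\sqrt n$ in $n$ steps, and no faster. We use their two ideas: monotonicity for the upper bound, and orthogonal steps for the lower bound. Sharifnassab, Tsitsiklis and Golestani [12] bound the sensitivity of Max-Weight scheduling with a fixed finite set of actions. A rotating three dimensional example in [11] shows that the finiteness is essential for the underlying subgradient result. The induction over subsets in Section 3 is in the spirit of the analysis of the greedy carpool rule [2, 4]. Logarithmic coordinates are familiar in the study of proportional fairness; see, for example, [8].

Section 2 gives the assumptions and the four theorems. The upper bounds are proved in Sections 3 and 4, and the matching channels are constructed in Section 5. Section 6 contains the periodic channel with two regimes.

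## 2 Assumptions and Forgetting Theorems

**Definitions.** A *maximizer* for a positive weight vector $w$ in a set $R$ is a vector in $R$ that maximizes $w\cdot v$. A *path* is any solution of (1.1)–(1.2), with ties resolved arbitrarily. We consider two paths $\theta_n$, $\theta_n'$ for the same $\{R_n\}$. A prime always refers to the second path.

Put $x_{i,n}=d+\theta_{i,n}$, $w_n=w(\theta_n)$, $\mathbf 1=(1,\dots,1)$, and $n_T=\lceil T/\epsilon\rceil$. The maximum norm is $|\cdot|$ and the Euclidean norm is $\|\cdot\|$. The letters $c,C$ denote positive constants which may change from line to line. They do not depend on $\epsilon$, $n$, the channel, or the initial conditions.

**Assumptions.** The first condition is basic. The other two describe special classes of channels.

**A2.0.** *The parameters satisfy $\alpha>0$, $d\ge0$, $0\le a\le1$ and $a+d>0$. Each $R_n$ is a finite subset of $[0,1]^N$ which contains, for each $i$, a vector with $v_i\ge a$. The initial conditions are in $[a,1]^N$.*

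**A2.1.** (The K-condition.) *In each $R_n$, if positive weights $w\le\widetilde w$ have unique maximizers $v$ and $\widetilde v$, then $\widetilde v_i\le v_i$ for every $i$ such that $\widetilde w_i=w_i$.*

**A2.2.** (Two antennas with coding gain at most $G$.) *Each $R_n$ has the form*

$$\{r_{i1}e_i+r_{j2}e_j,\ i\ne j\}\cup\{r_i^ce_i,\ i\le N\},$$

*where the rates are nonnegative and $r_{i1}+r_{i2}\le r_i^c\le G(r_{i1}+r_{i2})$.*

**Comments on the assumptions.** There is no stationarity, mixing or density condition. If $d>0$, we can take $a=0$, and then (A2.0) asks only for bounded rates.

Condition (A2.1) is the Kamke condition for a single slot. In economics it is called gross substitutability [5]. It holds for any number of independently assigned transmitters, since raising the weights of other users cannot win a transmitter for user $i$. This includes (A2.2) with $G=1$. It also holds for every rate set when $N=2$. Indeed, if only $w_2$ is raised, then $(\widetilde w-w)\cdot(\widetilde v-v)\ge0$ gives $\widetilde v_2\ge v_2$, and then $w\cdot v\ge w\cdot\widetilde v$ gives $\widetilde v_1\le v_1$.

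**Theorem 2.1.** *Assume* (A2.0) *and* (A2.1). *For small $\epsilon$, any two paths satisfy, for all $n$,*

$$|\theta_n-\theta'_n|\le C\left[e^{-cn\epsilon}|\theta_0-\theta'_0|+\epsilon\right].$$

The order $\epsilon$ is sharp if $N\ge2$ and $a<1/N$. Take $R_n=\{e_1,\dots,e_N\}$ and $\theta_{i,0}=\epsilon(1-\epsilon)^{i-1}/[1-(1-\epsilon)^N]$. The users are served in rotation, and each slot permutes the coordinates cyclically. The paths $\theta_n$ and $\theta'_n=\theta_{n+1}$ stay at least $\epsilon/N$ apart.

**Theorem 2.2.** *Assume* (A2.0). *For small $\epsilon$, the following hold for any two paths and all $n$.*

(a) *If $\alpha\le1+2d$ and $(\alpha,d)\ne(1,0)$, then*

$$|\theta_n-\theta'_n|\le C\left[e^{-cn\epsilon}|\theta_0-\theta'_0|+\epsilon^{1/2}\right].$$

(b) *If $\alpha=1$ and $d=0$, then*

$$|\theta_n-\theta'_n|\le C\left[(1+n\epsilon)^{-1}+\epsilon^{1/3}\right].$$

**Theorem 2.3.** *Let $N\ge3$, $G>1$ and $0<\alpha\le1+2d$. There are $a,c>0$ such that for each small $\epsilon$ there are a channel and two paths, satisfying* (A2.0) *and* (A2.2) *and meeting no ties, for which, for all $n$,*

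$$|\theta_n-\theta'_n|\ge\begin{cases}c\,\epsilon^{1/2}, & (\alpha,d)\ne(1,0),\\ c\left[(1+n\epsilon)^{-1}+\epsilon^{1/3}\right], & (\alpha,d)=(1,0).\end{cases}$$

**Theorem 2.4.** *Suppose that either*

(a) *$\alpha>1$, $N\ge3$, $G>1$, and $d\ge0$ is small enough, depending on $\alpha,N,G$; or*

(b) *$d\ge0$, $\alpha>1+2d$, and $N$ is large enough, depending on $\alpha,d$.*

*There are numbers $a,c,\eta>0$, two initial points, and a periodic set-valued step function $R(t)$ with finitely many steps per period, all independent of $\epsilon$, with the following properties. The sets $R(t)$ and the points satisfy* (A2.0), *and in case* (a) *the sets satisfy* (A2.2). *If $\epsilon$ is small and each $R_{n+1}\subset[0,1]^N$ is within Hausdorff distance $\eta$ of $R(n\epsilon)$, then any two paths starting within $\eta$ of the respective points satisfy*

$$\inf_n|\theta_n-\theta'_n|\ge c,\qquad \liminf_n\frac1n\sum_{l=1}^n\left(v_{1,l}-v'_{1,l}\right)\ge c.\tag{2.1}$$

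**Comments on the theorems.** Theorems 2.2 and 2.4(b) show that $\alpha\le1+2d$ is exactly the condition under which the worst-case lasting distance vanishes with $\epsilon$ for every $N$ and every admissible floor. We do not determine the threshold for a given $N$ when $d$ is not small, and the dependence of the constants on $N$ and $a$ has not been optimized.

The channels in Theorem 2.3 depend on $\epsilon$ and are finely tuned. They are not meant to describe typical fading. By contrast, Theorem 2.4 allows arbitrary noise of size $\eta$ in the rates, for all time.

## 3 The K-Condition: Proof of Theorem 2.1

We begin with two lemmas.

**Lemma 3.1.** *Under* (A2.0), *there is $m>0$ such that $m\le x_{i,n}\le1+d$ for all $i,n$ and $\epsilon\le1/(2N)$.*

**Proof.** Only the lower bound for $d=0$ needs proof. Let $\mu=\min_ix_{i,n}$ and $P_n=\prod_ix_{i,n}$. Since $w_n\cdot v_{n+1}\ge a\mu^{-\alpha}$, some $j$ has $v_{j,n+1}x_{j,n}^{-\alpha}\ge a\mu^{-\alpha}/N$. Hence $v_{j,n+1}\ge a/N$ and $x_{j,n}\le(N/a)^{1/\alpha}\mu$.

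Put $m_1=(a/N)^{1+1/\alpha}/(2N)$. If $\mu\le m_1$, then $v_{j,n+1}/x_{j,n}\ge2N$, and $P_{n+1}\ge(1-N\epsilon)(1+2N\epsilon)P_n\ge P_n$. Otherwise $P_{n+1}\ge m_1^N/2$. Since $P_0\ge m_1^N$, we always have $x_{i,n}\ge P_n\ge m_1^N/2$. ∎

In this section and the next, $T$ is fixed so that

$$e^{-T}(1+d)\le m/2.\tag{3.1}$$

**Lemma 3.2.** *Let $R$ satisfy the K-condition, and let $v,v'$ be maximizers for $w,w'$. Let $S$ be a set of users such that $w'_i/w_i>w'_j/w_j$ for all $i\in S$, $j\notin S$. Then $\sum_{i\in S}w'_i(v'_i-v_i)\ge0$.*

**Proof.** Multiply $w$ by a constant so that $w_i<w'_i$ on $S$ and $w_j>w'_j$ off $S$. Let $\widehat w$ be the coordinatewise minimum of $w$ and $w'$, with maximizer $\widehat v$. Suppose first that all three maximizers are unique. The K-condition gives $v_i\le\widehat v_i$ on $S$ and $v'_j\le\widehat v_j$ off $S$. Since $w'\cdot v'\ge w'\cdot\widehat v$,

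$$\sum_{i\in S}w'_i(v'_i-v_i)\ge\sum_{i\in S}w'_i(v'_i-\widehat v_i)\ge\sum_{j\notin S}w'_j(\widehat v_j-v'_j)\ge0.$$

In general, by linearity we may suppose that $v$ and $v'$ are vertices of the convex hull of $R$. The pairs of weights for which they are the unique maximizers form an open set with $(w,w')$ in its closure. Near $(w,w')$, the map to $\widehat w$ is a coordinate projection, and ties occur only on finitely many hyperplanes. So we can approximate by the first case and pass to the limit. ∎

**Proof of Theorem 2.1.** Let $\rho_n=\max\{1,\max_ix_{i,n}/x'_{i,n}\}$. We will show that, for a constant $J$,

$$\rho_n\le\rho_0+J\epsilon\quad(n\le n_T),\qquad \rho_{n_T}-1\le(1-c)(\rho_0-1+J\epsilon).\tag{3.2}$$

The argument uses only the bounds in Lemma 3.1, so it can be restarted at any time. Iterating (3.2), and then exchanging the two paths, gives the theorem.

Put $\lambda=\rho_0+J\epsilon$, and define

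$$g_n=\lambda x'_n-x_n,\qquad f_n=(1-\epsilon)^ng_0+(\lambda-1)\left[x'_n-(1-\epsilon)^nx'_0\right].$$

With $p_n=(\lambda-1)(d\mathbf 1+v'_{n+1})\ge0$, these satisfy

$$g_{n+1}=(1-\epsilon)g_n+\epsilon p_n+\epsilon(v'_{n+1}-v_{n+1}),\qquad f_{n+1}=(1-\epsilon)f_n+\epsilon p_n.\tag{3.3}$$

The aim is to show that each component of $g_n$ retains a fixed fraction of that of $f_n$, in spite of the disagreements between the paths.

Let $\underline w=(1+d)^{-\alpha}$ and $\gamma=e^{-\alpha\epsilon/m}$. Then $w'_{i,n}\ge\underline w$ and $w'_{i,n+1}\ge\gamma w'_{i,n}$. Let $L=((1+d)/m)^{|1-\alpha|}$, which bounds the ratio of any two of the numbers $w'_{i,n}x'_{i,n}$. Put $\Lambda=2L+2$. For nonempty $S$, define

$$F_n(S)=\sum_{i\in S}w'_{i,n}g_{i,n},\qquad B_n(S)=\underline w\,\Lambda^{|S|-N}\gamma^n\sum_{i\in S}f_{i,n}.$$

Since $f_{i,n}\ge(1-\epsilon)^nJm\epsilon$, for $n\le n_T$ we have

$$B_n(S)\ge cJ\epsilon,\qquad B_n(S\cup\{j\})\ge\Lambda B_n(S)\quad(j\notin S),\tag{3.4}$$

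where $c$ does not depend on $J$. We claim that, for large $J$,

$$F_n(S)\ge B_n(S)\quad\text{for all nonempty }S\text{ and }n\le n_T.\tag{3.5}$$

This is clear for $n=0$. Suppose that it holds at $n$, so that in particular $g_n\ge0$. Fix $S$, and let $X=\sum_{i\in S}w'_{i,n}(v'_{i,n+1}-v_{i,n+1})$. We first show that

$$(1-\epsilon)F_n(S)+\epsilon X\ge(1-\epsilon)B_n(S).\tag{3.6}$$

If $F_n(S)\ge2B_n(S)$, this follows from (3.4) for large $J$, since $X$ is bounded. Otherwise, for $i\in S$ and $j\notin S$,

$$w'_{i,n}g_{i,n}<2B_n(S),\qquad w'_{j,n}g_{j,n}=F_n(S\cup\{j\})-F_n(S)>2LB_n(S).$$

Hence $g_{i,n}/x'_{i,n}<g_{j,n}/x'_{j,n}$, which is equivalent to $w'_{i,n}/w_{i,n}>w'_{j,n}/w_{j,n}$. Lemma 3.2 gives $X\ge0$, and (3.6) holds again.

By (3.3) and (3.6),

$$\sum_{i\in S}w'_{i,n}g_{i,n+1}\ge(1-\epsilon)B_n(S)+\epsilon\underline w\sum_{i\in S}p_{i,n}\ge B_{n+1}(S)/\gamma.$$

Taking singletons shows that $g_{n+1}\ge0$. So $F_{n+1}(S)$ is at least $\gamma$ times the left side, and (3.5) follows.

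Now $g_n\ge0$ is the first part of (3.2). By (3.1), $f_{i,n_T}\ge(\lambda-1)m/2$. Then (3.5) for singletons gives $g_{i,n_T}\ge c(\lambda-1)x'_{i,n_T}$, which is the second part. ∎

## 4 General Rate Sets: Proof of Theorem 2.2

Without the K-condition, we use a Euclidean distance in suitable coordinates. Let $\psi(x)=x^{-(1+\alpha)/2}$, and let $\phi$ be a primitive of $\psi$. For $\alpha=1$, take $\phi=\log$. Define

$$z_{i,n}=\phi(x_{i,n})-\phi(x'_{i,n}),\qquad E_n=\|z_n\|^2.$$

By Lemma 3.1, $E_n$ is comparable to $|\theta_n-\theta'_n|^2$.

**An identity for one slot.** We omit the index $n$ and write $v$ for $v_{n+1}$. Put

$$A_i=\psi(x_i)(v_i-\theta_i)-\psi(x'_i)(v'_i-\theta'_i).$$

Then $z_{n+1}=z+\epsilon A+O(\epsilon^2)$, so

$$E_{n+1}=E_n+2\epsilon\,z\cdot A+\epsilon^2\|A\|^2+O(\epsilon^2|z|+\epsilon^3).\tag{4.1}$$

As a function of $y=\phi(x)$, the weight $x^{-\alpha}$ has first derivative $-\alpha\psi(x)$ and second derivative $\alpha(1+\alpha)/(2x)$. Taylor expansions at the two endpoints give points $\xi_i,\xi'_i$ between $x_i$ and $x'_i$ such that

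$$\psi(x_i)z_i=\frac{w'_i-w_i}{\alpha}-\frac{1+\alpha}{4\xi_i}z_i^2,\qquad \psi(x'_i)z_i=\frac{w'_i-w_i}{\alpha}+\frac{1+\alpha}{4\xi'_i}z_i^2.$$

The derivative of $-\psi(x)\theta$ with respect to $y$, where $x=d+\theta$, is

$$\kappa(\theta)=\frac{(\alpha-1)\theta-2d}{2(d+\theta)}.\tag{4.2}$$

Let $\bar\kappa_i$ be its mean over the $y$-interval between $\phi(x_i)$ and $\phi(x'_i)$. Put $D=(w-w')\cdot(v-v')$, which is nonnegative by (1.2). Then

$$z\cdot A=-\frac D\alpha-\frac{1+\alpha}4\sum_i\left(\frac{v_i}{\xi_i}+\frac{v'_i}{\xi'_i}\right)z_i^2+\sum_i\bar\kappa_iz_i^2.\tag{4.3}$$

The first two terms are never positive, whatever the rate set. The condition $\alpha\le1+2d$ makes the third nonpositive as well.

**Proof of part (a).** We have $\kappa(\theta)\le-c(1-\theta)$. Indeed, if $d>0$ the numerator in (4.2) is at most $-2d(1-\theta)$, and if $d=0$ then $\kappa$ is a negative constant. Since $\psi$ is bounded above and below on $[m,1+d]$, it follows that $\bar\kappa_i\le-c(1-\theta_i)$. Thus

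$$E_{n+1}\le(1-c\epsilon\mu_n)E_n+C\epsilon^2,\qquad \mu_n=\min_i\left(1-\theta_{i,n}+v_{i,n+1}\right)\ge0.\tag{4.4}$$

Let $\eta=1/(20N)$ and $\epsilon\le\eta$. Call $n$ *bad for $i$* if $1-\theta_{i,n}+v_{i,n+1}<\eta$. The quantity $\max\{\theta_{i,n}-1+2\eta,0\}$ lies in $[0,2\eta]$. It decreases by at least $\epsilon/2$ at a bad time. It never increases by more than $3\eta\epsilon$, since it can increase only if $\theta_{i,n}>1-3\eta$.

So the number $b$ of bad times for $i$ among $n_1=\lceil1/\epsilon\rceil$ consecutive times satisfies

$$b\epsilon/2\le2\eta+3\eta\epsilon n_1\le5\eta\epsilon n_1.$$

Summing over $i$, we find that $\mu_n\ge\eta$ for at least half of these times. By (4.4), $E_{n+n_1}\le(1-c)E_n+C\epsilon$, and $E_{n+l}\le E_n+C\epsilon$ for $l\le n_1$. This proves (a). ∎

**Proof of part (b).** Now $\kappa\equiv0$, and a component of $z$ changes only when its user is served on one of the paths. With $\delta_n=\theta_n-\theta'_n$, (4.1) and (4.3) give

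$$E_{n+1}\le E_n-c\epsilon\sum_i\left(v_{i,n+1}+v'_{i,n+1}\right)\delta_{i,n}^2+C\epsilon^2.\tag{4.5}$$

Consider a block of $n_T$ slots, and shift time so that it starts at zero. Choose $i$ with $|\delta_{i,0}|=|\delta_0|=s$. The sequence $\widehat\delta_l=(1-\epsilon)^{-l}\delta_{i,l}$ has increments bounded by $C\epsilon(v_{i,l+1}+v'_{i,l+1})$. Let $k$ be the first $l\le n_T$ with $|\widehat\delta_l|<s/2$, and let $k=n_T$ if there is none. Then $|\delta_{i,l}|\ge cs$ for $l<k$. Moreover,

$$\epsilon\sum_{l<k}\left(v_{i,l+1}+v'_{i,l+1}\right)\ge cs.$$

In the first case this follows from the bound on the increments. In the second it follows from $s\le1$ and $m\le\theta_{i,n_T}\le m/2+\epsilon\sum_{l<n_T}v_{i,l+1}$. Summing (4.5), we obtain, for every $n$,

$$E_{n+n_T}\le H(E_n),\qquad H(E)=E-c_1E^{3/2}+C_1\epsilon.$$

Let $\bar E$ be an upper bound for $E_n$, given by Lemma 3.1. Decrease $c_1$ so that $H$ is increasing on $[0,2\bar E]$. Its fixed point $E_*=(C_1\epsilon/c_1)^{2/3}$ is at most $\bar E$ for small $\epsilon$. Put $b_k=E_*+4c_1^{-2}(k+k_0)^{-2}$, where $k_0>0$ is chosen so that $b_0=E_*+\bar E$. Then

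$$H(b_k)\le b_k-8c_1^{-2}(k+k_0)^{-3}\le b_{k+1}.$$

Hence $E_{kn_T}\le b_k$. Within a block, $E_n$ increases by at most $C\epsilon$, and (b) follows. ∎

The monotonicity of $H$ also gives the following bound in case (b), which will be used below:

$$E_n\le\max\{E_0,E_*\}+C\epsilon.\tag{4.6}$$

## 5 Two Coordinated Antennas: Proof of Theorem 2.3

The channels are built from two kinds of slots. Write $u^+$ and $u^-$ for the positive and negative parts of a vector, so that $u=u^+-u^-$.

**Lemma 5.1.** *Fix $\alpha,d$, $N\ge3$, $G>1$ and $m_*,\rho>0$, and let $Q=[m_*,1]^N$. There are $a,s_0>0$ such that the following rate sets exist and satisfy* (A2.0) *and* (A2.2).

(a) (Service.) *For each $i$ and $r\in[1/4,1]$, a set in which $re_i$ is the unique maximizer for $w(\theta)$, for all $\theta\in Q$.*

(b) (Contest.) *Let $\theta,\theta'\in Q$ with $|\theta-\theta'|\le s_0$. Let $u$ be supported on the first three coordinates, with $\rho\le|u|\le1/2$ and*

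$$w(\theta)\cdot u>0>w(\theta')\cdot u.\tag{5.1}$$

*Then there is a set such that, for every $\widetilde\theta\in Q$ within $2s_0$ of $\theta$, the unique maximizer is $u^+$ if $w(\widetilde\theta)\cdot u>0$, and is $u^-$ if $w(\widetilde\theta)\cdot u<0$.*

**Proof.** The weights are bounded above and below on $Q$. For (a), take $r_{i1}=r$, all other $r_{l1}=a$, all $r_{l2}=0$, and $r_l^c=r_{l1}$, with $a$ small.

For (b), choose $s_0$ so that a move of at most $3s_0$ in $Q$ changes each weight by a factor between $G^{-1/2}$ and $G^{1/2}$. Both signs occur in $u$, and one of them occurs only once. Replacing $(u,\theta,\theta')$ by $(-u,\theta',\theta)$ if necessary, we may suppose that $u_k<0$ and $u_i\ge u_j\ge0$, where $\{i,j,k\}=\{1,2,3\}$. By (5.1), $u_i$ and $|u_k|$ are both at least $c\rho$.

Let $w=w(\theta)$ and $\beta=|u_k|/(G\,w\cdot u^+)$, so that $\beta w_k<1/G$. Set

$$r_{i1}=u_i,\quad r_{j2}=u_j,\quad r_{k1}=\beta w_iu_i,\quad r_{k2}=\beta w_ju_j,\quad r_k^c=|u_k|.$$

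Then $r_k^c=G(r_{k1}+r_{k2})$. Let the remaining $r_{l1}$ equal $a$, let the remaining $r_{l2}$ be zero, and let $r_l^c=r_{l1}+r_{l2}$ for $l\ne k$.

For small $a$ and any $\widetilde\theta\in Q$ within $3s_0$ of $\theta$, user $i$ has strictly the largest weighted rate on antenna 1. User $j$ has strictly the largest on antenna 2, unless all rates there are zero. So $u^+$ is strictly better than every other vector in the set, except possibly $r_k^ce_k=u^-$. The sign of $w(\widetilde\theta)\cdot u$ decides between these two. ∎

**Common features of the constructions.** In a service slot both paths receive the same vector. In a contest, $v=u^+$ and $v'=u^-$. So if the paths start equal outside the first three coordinates, they remain so.

Suppose that $w\cdot u\ge0\ge w'\cdot u$, and that the first three components of $x$ and $x'$ are not proportional. Then the same is true of $w$ and $w'$, and an arbitrarily small change in $u$ gives (5.1). We call this *breaking the ties*.

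A *service period* for a user consists of $n_1$ consecutive slots of service at rate one. It leaves that user's throughput at least $1/2$. Both constructions start with all throughputs at least $1/2$, and proceed in cycles of between $n_1$ and $(N+1)n_1$ slots. Each user has a service period in at least one of any two consecutive cycles. So, for small $\epsilon$, all throughputs remain above $m_*=\frac12e^{-6(N+1)}$.

We fix $a$ and $s_0$ by applying Lemma 5.1 with this $m_*$ and $\rho=m_*/8$. The channel is defined slot by slot from the two paths. Since there are no ties, the result is a fixed sequence of rate sets.

**The bound $\epsilon^{1/2}$.** Let $(\alpha,d)\ne(1,0)$. Start from $\theta'_0=\mathbf 1/2$ and $\theta_0=\theta'_0+\epsilon^{1/2}e_1$. By Theorem 2.2(a), $|z_n|\le C\epsilon^{1/2}$ throughout, so the paths stay within $s_0$ of each other. A cycle consists of $n_1$ slots chosen by the following rule, and then one service period for each user.

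If the first three components of $x$ and $x'$ are not proportional, choose $u$ on those coordinates with $|u|=1/4$ and $w\cdot u=w'\cdot u=0$. Break the ties so that $D\le\epsilon^2$, and hold the contest.

If they are proportional, with $x\ne x'$, serve user 1 or user 2 at rate one. Proportionality can persist only if $(d+v_1)/x'_1=(d+v_2)/x'_2$. This fails for at least one of the two choices, and we make that choice.

Thus, as long as $x\ne x'$, each cycle contains at least $n_1/3$ contests. In a contest, $A_i=\psi(x_i)u_i+O(|z|)$, so $\|A\|\ge c$. In every slot, (4.3) gives $z\cdot A\ge-\epsilon^2/\alpha-CE_n$. By (4.1),

$$E_{n+1}\ge(1-C\epsilon)E_n+c\epsilon^2I_{\{\text{contest}\}}-C\epsilon^{5/2}.$$

A cycle has $O(1/\epsilon)$ slots. So a cycle that starts with $E_n\ge c\epsilon$ keeps $E_n$ above a constant multiple of $\epsilon$, and in particular keeps $x\ne x'$. Its contests then ensure that $E_n\ge c\epsilon$ at its end, with a constant that does not depend on the starting value. Since $E_0\ge c\epsilon$, the first bound of the theorem follows.

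**The bound for the original PFS.** Let $\alpha=1$ and $d=0$. Regard $z$, with $z_i=\log(\theta_i/\theta'_i)$, as a vector in three dimensions. The idea is to keep the discrepancy with one user, the *holder*, who receives almost no service. Contests between the other two slowly add to it. Before the holder must be served, the discrepancy is passed on at a small loss.

Write $u_i=\theta_iq_i$. Then (5.1) becomes $\sum_iq_i>0>\sum_iq_ie^{z_i}$. We break ties by changing $q$ by at most $\epsilon^3$. A contest then changes $z_i$ by

$$\epsilon q_i\left[1+O(|z_i|+\epsilon)\right]+O(\epsilon^4).\tag{5.2}$$

Start from $\theta'_0=\mathbf 1/2$ and $z_0=Z_0e_1$, where $Z_0$ is a small constant. By (4.6), $\|z_n\|\le2Z_0$ throughout, once $\epsilon$ is small. We take $2Z_0\le s_0$.

At the start of each cycle, relabel users $1,2,3$ cyclically so that the holder is user 1, and let $Z$ be the value of $z_1$ at that time. The induction hypothesis is

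$$Z\ge\epsilon^{1/2},\qquad \max\{|z_2|,|z_3|\}\le Z/8.\tag{5.3}$$

A cycle has three stages. The constants implied in the estimates for them are absolute.

*Stage 1: adding to the discrepancy.* This stage has $\lfloor\tau/\epsilon\rfloor$ contests, where $\tau$ is a small absolute constant. In each, let $\{j,k\}=\{2,3\}$ with $g=z_k-z_j\ge0$, and put

$$q_1=\beta=\frac{\min\{g,\epsilon\}}{64Z},\qquad q_j=\frac14,\qquad q_k=-\frac14-\beta.$$

Suppose that $Z/2\le z_1\le2Z$ and $|z_2|,|z_3|\le Z/4$. Then $\sum_iq_i=0$ and

$$\sum_iq_ie^{z_i}=\beta\left(e^{z_1}-e^{z_k}\right)-\tfrac14\left(e^{z_k}-e^{z_j}\right)\le8\beta Z-g/8\le0.$$

Since $z_1\ne z_2$, the ties can be broken.

We have $\epsilon\le Z^2$, so $\beta\le Z/64$. By (5.2), the contest changes $z_2+z_3$ by $O(\epsilon Z)$, and it reduces $z_k-z_j$ by an amount between $\epsilon/4$ and $\epsilon$. So the next gap is at most $\max\{g,\epsilon\}$, and one of any two consecutive gaps is at least $\epsilon/8$.

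Over the stage, therefore, $z_1$ gains at least $c\tau\epsilon/Z$ and at most $C\tau Z$. Also, throughout the stage,

$$\max\{|z_2|,|z_3|\}=\tfrac12\left(|z_2+z_3|+|z_2-z_3|\right)\le Z/8+C\tau Z+\epsilon\le Z/6,$$

if $\tau$ and $Z_0$ are small. The same estimates show that the supposed bounds on $z$ persist during the stage. We now fix $\tau$.

*Stage 2: serving the others.* Give every user except the holder a service period. Components of $z$ belonging to unserved users do not change. A service period maps its user's throughput $\vartheta\le1$ to $b\vartheta+1-b$, where $b=(1-\epsilon)^{n_1}\le1/2$. In logarithmic coordinates this map has derivative at most $b$. So at the end of the stage

$$Z+c\epsilon/Z\le z_1\le2Z,\qquad |z_2|,|z_3|\le Z/12.$$

*Stage 3: passing the discrepancy on.* Let $\nu=(1,1,1)/\sqrt3$, and let $e^z$ be the vector with components $e^{z_i}$. Hold contests with

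$$q=\frac{\nu\times e^z}{4\|\nu\times e^z\|},$$

breaking the ties as before. The distance $\varrho=\|\nu\times z\|$ of $z$ from the axis through $\nu$ is initially at least $|z_1-z_2|/\sqrt2>0.6Z$. As long as $\varrho\ge Z/2$ and $\|z\|\le3Z$, (5.2) shows that a contest changes $z$ by

$$\frac\epsilon4\,\frac{\nu\times z}{\varrho}+O(\epsilon Z).$$

The axial coordinate changes by $O(\epsilon Z)$, and $\varrho$ changes by $O(\epsilon Z+\epsilon^2/Z)=O(\epsilon Z)$. The angle about the axis increases by an amount between $c\epsilon/Z$ and $C\epsilon/Z$.

Stop when the total angle first reaches $2\pi/3$. This takes at most $CZ/\epsilon\le n_1$ slots. The axial coordinate and $\varrho$ change by $O(Z^2)$ in all, so the supposed bounds persist. The overshoot in the angle contributes an error $O(\epsilon)=O(Z^2)$. Since rotation by $2\pi/3$ permutes the coordinates, the stage replaces $(z_1,z_2,z_3)$ by $(z_3,z_1,z_2)+O(Z^2)$. User 2 is the new holder.

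*Completion of the induction.* Let $Z_k$ be the value of $Z$ for cycle $k=0,1,\dots$. We have shown that

$$Z_{k+1}\ge Z_k+c_2\epsilon/Z_k-C_2Z_k^2.\tag{5.4}$$

The other two components are at most $Z_k/12+C_2Z_k^2\le Z_{k+1}/8$ in absolute value, if $Z_0$ is small.

We may also suppose that $C_2Z_k\le1/2$, so that $Z_{k+1}\ge Z_k/2$. By (5.4), $Z_{k+1}\ge Z_k$ whenever $Z_k\le Z_*=(c_2\epsilon/C_2)^{1/3}$. Hence $Z_k\ge Z_*/2$ for all $k$, and (5.3) is preserved for small $\epsilon$.

Finally, (5.4) gives $1/Z_{k+1}\le1/Z_k+2C_2$, so $Z_k\ge c/(1+k)$. If time $n$ belongs to cycle $k$, then $k\le n\epsilon$ and $\|z_n\|\ge Z_k/2$. Since $|\theta_n-\theta'_n|\ge m_*|z_n|$, the theorem follows. ∎

## 6 Two Stable Regimes: Proof of Theorem 2.4

When $\kappa>0$, a discrepancy held by unserved users grows in the distance of Section 4. This growth can pay for the loss incurred in passing it on. We first construct two periodic curves in continuous time, and then a channel that makes the algorithm follow each of them. In case (a), we take $d=0$ until the last step.

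**A reference curve.** A period consists of $M$ *phases* of length $h_0$. In each phase a constant rate vector $\bar v$ is used. Let $\bar\theta(t)$ be the periodic solution of $\dot{\bar\theta}=\bar v-\bar\theta$, and define

$$\langle p,q\rangle_t=\sum_ip_iq_i\left(d+\bar\theta_i(t)\right)^{-1-\alpha}.$$

Norms in this construction refer to this inner product at the current time. We will choose the phases so that $\bar\theta(t)\in(0,1)^N$, and choose vectors $b_1,\dots,b_M$ with three properties:

1. $w(\bar\theta(t))\cdot b_l=0$ throughout phase $l$.
2. At time $\sigma$ after the start of phase $l$, the norm of $e^{-\sigma}b_l$ is strictly increasing in $\sigma$, and it equals one at $\sigma=0$.
3. The first components of the $b_l$ are nonnegative and not all zero.

In case (a), let $M=N$ and $h_0=1$, and let $\bar v=e_l/2$ in phase $l$. Then $\sum_i\bar\theta_i\equiv1/2$. Let $b_l$ be supported on $\{2,3\}$ for $l=1$, on $\{1,3\}$ for $l=2$, and on $\{1,2\}$ otherwise. Take it orthogonal to $w(\bar\theta)$ at the start of the phase. The throughputs of these two users both decay like $e^{-\sigma}$. So orthogonality persists, and the norm of $e^{-\sigma}b_l$ is proportional to $e^{(\alpha-1)\sigma/2}$. The sign and size of $b_l$ can be chosen as required.

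In case (b), let $M=\lfloor N/2\rfloor\ge2$ and $h_0=1/M$. In phase $l$, users $2l-1$ and $2l$ have rate zero, and the rest of the first $2M$ users have rate one. If $N$ is odd, the last user always has rate $1/2$. Let $b_l$ be a positive multiple of $e_{2l-1}-e_{2l}$. Property 1 holds by symmetry. The logarithmic derivative of the norm in property 2 is $\kappa(\bar\theta_{2l})$. Now $\kappa(1)>0$, and $1-\bar\theta_{2l}\le1/[M(1-e^{-1})]$. So property 2 holds for large $N$.

**A periodic discrepancy.** After each phase, insert a *pause* of length $\tau$ in which $\bar v=\bar\theta$, so that $\bar\theta$ and the inner product are constant. Define $\delta(t)=e^{-\sigma}b_l$ at time $\sigma$ of phase $l$.

Consider the following pause, with $b_{M+1}=b_1$. For small $\tau$, property 2 shows that $e^{-h_0}b_l$ has a larger norm than $e^\tau b_{l+1}$. Both vectors lie in a two dimensional subspace on which the functional $p\mapsto w(\bar\theta)\cdot p$ vanishes. In case (a), we take this subspace to be supported on the first three coordinates. Join the first vector to the second by a smooth spiral $\beta(\sigma)$, $0\le\sigma\le\tau$, in this subspace, whose norm has a strictly negative derivative. Put $\delta=e^{-\sigma}\beta(\sigma)$ on the pause.

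Then $\delta$ is continuous, periodic and nowhere zero. It is bounded uniformly in $\tau$. By property 3, we can fix $\tau$ so small that $\delta_1$ has a positive mean over a period.

Let $u=\dot\delta+\delta$. On the phases, $u=0$. On each closed pause, $u=e^{-\sigma}\dot\beta$, so that

$$w(\bar\theta)\cdot u=0,\qquad \langle u,\delta\rangle_t<0.$$

For a small $s>0$, define $\Theta=\bar\theta+s\delta$ and $\Theta'=\bar\theta-s\delta$. They satisfy

$$\dot\Theta=\bar v+su-\Theta,\qquad \dot\Theta'=\bar v-su-\Theta'.$$

Since $w(\bar\theta\pm s\delta)\cdot u=\mp s\alpha\langle u,\delta\rangle_t+O(s^2)$, for small $s$ we have

$$w(\Theta)\cdot u>0>w(\Theta')\cdot u\quad\text{on each closed pause.}\tag{6.1}$$

**Realization by mixtures of rate sets.** We claim that, for a fixed small $s$, there is $\eta_0>0$ with the following property. For each $t$ there are at most $N+1$ rate sets $R^k(t)$ of the required class, with probabilities $p_k(t)$. In $R^k(t)$, one vector $v^k(t)$ is the unique maximizer for all throughputs within $\eta_0$ of $\Theta(t)$, and one vector $v'^k(t)$ is the unique maximizer for all throughputs within $\eta_0$ of $\Theta'(t)$. Moreover,

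$$\sum_kp_kv^k=\bar v+su,\qquad \sum_kp_kv'^k=\bar v-su.\tag{6.2}$$

In case (b), use the single set $\{\bar v+su,\ \bar v-su,\ a\mathbf 1\}$. It lies in $[0,1]^N$ for small $s$, and its last vector is never chosen if $a$ is small.

In case (a), apply Lemma 5.1 with $\rho=1/2$ and $m_*=\frac12\min_{i,t}\bar\theta_i(t)$. In phase $l$, serve user $l$ at rate $1/2$. On a pause, hold the contest with vector $u/(2|u|)$, with probability $4s|u|$. It contributes $2su^+$ to the first sum in (6.2) and $2su^-$ to the second. What remains to be supplied is the same in both sums, namely $\bar\theta-s(u^++u^-)$. This vector is positive, and its components sum to $1/2+O(s)$. So the remaining probability can supply it by service of the individual users at a common rate $1/2+O(s)$.

In both cases, (6.1) and compactness give an $\eta_0$ that does not depend on $t$.

**The periodic channel.** Partition a period into intervals of length at most $h$, each within one phase or pause. On each interval, freeze the $R^k$ and $p_k$ at their values at the left endpoint. Use these sets in turn, for the fractions $p_k$ of the interval. Extend periodically to obtain $R(t)$. Let $V(t)$ be the corresponding step function of the vectors $v^k$, and define

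$$\widehat\theta_{n+1}=(1-\epsilon)\widehat\theta_n+\epsilon V(n\epsilon),\qquad \widehat\theta_0=\Theta(0).$$

By (6.2), the integral of $V-\bar v-su$ over any time interval of length at most one is $O(h)$. Integration by parts against the exponential kernel shows that the solution of $\dot\vartheta=V-\vartheta$, $\vartheta(0)=\Theta(0)$, stays within $O(h)$ of $\Theta$ for all time. Since $V$ has a bounded number of jumps per unit time, $|\widehat\theta_n-\vartheta(n\epsilon)|\le C_h\epsilon$ for all $n$. The same holds for the primed quantities.

Fix $\eta_1\le\eta_0/3$, smaller than one tenth of both $s\min_t|\delta(t)|$ and the mean of $s\delta_1$. Choose $h$, and then $\epsilon$, so small that $\widehat\theta_n$ is within $\eta_1$ of both $\Theta(n\epsilon)$ and $\Theta(t_n)$, and likewise for the primed quantities. Here $t_n$ is the left endpoint of the partition interval containing $n\epsilon$.

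Only finitely many sets $R^k$ and closed $\eta_0$-neighborhoods are now involved. So each of the unique maximizers is better than the other vectors in its set by a fixed positive margin. Hence there is $\eta\le\eta_1$, independent of $\epsilon$, such that if the set is moved by at most $\eta$ in Hausdorff distance, every new maximizer is within $\eta$ of the old one.

Let $\{R_n\}$ be as in the theorem, and suppose that $|\theta_n-\widehat\theta_n|\le\eta$. Then $\theta_n$ is within $2\eta_1$ of $\Theta(t_n)$. So $|v_{n+1}-V(n\epsilon)|\le\eta$, and

$$|\theta_{n+1}-\widehat\theta_{n+1}|\le(1-\epsilon)\eta+\epsilon\eta=\eta.$$

In case (a), this step remains valid for $0<d\le\eta_1$. The weights are then those of the rule with $d=0$ at the point $\theta_n+d\mathbf 1$, which is within $\eta_0$ of $\Theta(t_n)$.

By induction, paths that start within $\eta$ of $\Theta(0)$ and $\Theta'(0)$ satisfy

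$$|\theta_n-\theta'_n-2s\delta(n\epsilon)|\le4\eta_1\quad\text{for all }n.$$

This gives the first part of (2.1). For the second, (1.1) yields

$$\frac1n\sum_{l=1}^nv_l=\frac1n\sum_{l=0}^{n-1}\theta_l+\frac{\theta_n-\theta_0}{n\epsilon},$$

and the long run averages of $\delta_1(l\epsilon)$ are within $O(\epsilon)$ of the mean of $\delta_1$, which is positive. ∎

## References

[1] R. Agrawal and V. Subramanian. Optimality of certain channel aware scheduling policies. In *Proc. 40th Allerton Conf. on Communication, Control, and Computing*, 2002.

[2] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L.J. Schulman, and O. Waarts. Fairness in scheduling. *J. Algorithms*, 29:306–357, 1998.

[3] R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In *Advances in Neural Information Processing Systems 33*, 2020. arXiv:2006.06914.

[4] R. Fagin and J.H. Williams. A fair carpool scheduling algorithm. *IBM J. Research and Development*, 27:133–139, 1983.

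[5] A.S. Kelso and V.P. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 50:1483–1504, 1982.

[6] H.J. Kushner and P.A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. on Wireless Communications*, 3:1250–1259, 2004.

[7] L. Liao, Y. Gao, and C. Kroer. Nonstationary dual averaging and online fair allocation. arXiv:2202.11614, 2022.

[8] L. Massoulié. Structural properties of proportional fairness: Stability and insensitivity. *Ann. Appl. Prob.*, 17:809–839, 2007.

[9] J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Trans. on Networking*, 8:556–567, 2000.

[10] M.J. Neely. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. on Networking*, 27:904–917, 2019.

[11] A. Sharifnassab and S.J. Golestani. When do trajectories have bounded sensitivity to cumulative perturbations? arXiv:1905.11746, 2019.

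[12] A. Sharifnassab, J.N. Tsitsiklis, and S.J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180, 2018.

[13] A.L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Operations Research*, 53:12–25, 2005.
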